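\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cS}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\Law}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\1}{\mathbf 1}

\title{Doubly-Asynchronous Value Iteration Is Near-Optimal:\\ The Price of Not Storing the Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly-asynchronous value iteration (DAVI) solves a discounted Markov decision process by keeping one value and one action per state and reading $m$ sampled actions per iteration. With $S$ states, $A$ actions and horizon term $h$, its guarantee requires about $hSA/m$ iterations, so each state-action pair is read about $h$ times. We prove that this repetition is unavoidable for planners that sample the model and cannot store it. When $S$ is large enough, such a planner needs $\Omega(hSA/m)$ iterations, even if every action has only two successors and every read returns the exact reward and transition probabilities. This matches DAVI up to one logarithmic factor. The planner may compute without limit and keep any $M$ bits between iterations. It may also adapt its sampling distribution in every iteration, up to $\kappa$ times the uniform distribution. The bound holds until the product $m\kappa M$ reaches order $SA/h^3$. With enough memory for the whole model, the factor $h$ is replaced by a logarithm. The proof hides a long chain of optimal actions among decoys whose values decay by averaging, and shows that a planner with little memory must discover the chain one link at a time.
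\end{abstract}

\section{Introduction}

Value iteration (VI) needs very little memory. It keeps one number per state and consults the model again whenever it needs a reward or a transition probability. This matters most when the action space is so large that a table indexed by state-action pairs does not fit in memory.

\citet{tian} designed \emph{doubly-asynchronous value iteration} (DAVI) for large action spaces. In each iteration DAVI draws one state and $m$ of its actions, and compares them with the best action found so far at that state. With uniform sampling, it finds an $\epsilon$-optimal policy with probability $1-\delta$ within
\begin{equation}\label{eq:davi}
O\!\left(h\,\frac{SA}{m}\,\ln\frac{Sh}{\delta}\right)\ \text{iterations},\qquad\text{where } h=\frac{1}{1-\gamma}\ln\frac{1}{(1-\gamma)\epsilon}.
\end{equation}
Seeing every pair once takes only about $(SA/m)\ln(SA)$ iterations, so \eqref{eq:davi} amounts to reading the model about $h$ times. \citet{tian} point out that this horizon factor separates their bound from the lower bound of \citet{chenwang}. They also suggest adapting the sampling distributions to the current value estimates. Could a better update rule, a larger set of remembered actions, or adaptive sampling remove the factor $h$?

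We show that they cannot, over a wide range of resources. We consider every planner that keeps $M$ bits between iterations and draws its state and $m$ actions from a distribution of its choice that is at most $\kappa$ times uniform. For $S$ large enough, we construct MDPs with two successors per action on which, roughly,
\begin{equation}
m\kappa M\lesssim \frac{SA}{h^3}\qquad\Longrightarrow\qquad \text{the planner needs }\ \Omega\!\left(h\,\frac{SA}{m}\right)\text{ iterations}.
\end{equation}
The precise statement is Theorem~\ref{thm:main}. DAVI has $\kappa=1$ and needs $O(S\log S)$ bits on these MDPs. When $A$ is large, it is therefore optimal up to a factor $O(\log S)$, even against planners with far more memory and with adaptive sampling. The two-successor result needs $S$ to be quasi-polynomial in $A$ and the horizon. With more successors, a polynomial number of states gives the horizon exponent $1-\zeta$ for any fixed $\zeta>0$. To our knowledge, this is the first lower bound on the number of exact reads of sampled state-action pairs that grows with the horizon and places no restriction on the form of the updates.

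Earlier lower bounds for planning have other sources. The $\Omega(S^2A)$ bound of \citet{chenwang} is the cost of reading a dense model once. The horizon factors of \citet{azar} come from the noise of a generative model, and exact reads have no noise. \citet{goyal} and \citet{leeryu} bound the convergence rate of methods whose iterates satisfy a span condition, and \citet{shihab} bounds the rounds of distributed methods in which only neighboring machines communicate. These results do not apply to a planner that may store and combine what it reads in any way. On the algorithmic side, \citet{zeng} plan from a generative model with $O(S)$ words of memory, while the faster variance-reduced methods of \citet{sidford} and \citet{jin} keep a table over all pairs.

The closest work in technique concerns the random-query model of \citet{razzhan}, in which an algorithm with bounded memory sees random coordinates of a fixed input. \citet{razzhan} and \citet{dinur} prove time-space lower bounds there for functions such as parity and majority. We take from this work the idea that a small memory cannot tell whether a typical coordinate has appeared. For parity this is already an obstacle, since every coordinate matters. For planning it is not, since an optimal policy uses only $S$ of the $SA$ pairs. We must show that the few pairs that matter are treated like typical ones, even under adaptive sampling.

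Our instances are a form of pointer chasing \citep{ps,nw}, a standard source of streaming lower bounds. For graphs with $n$ vertices, \citet{go} use it to obtain superlinear space bounds for $O(\log n/\log\log n)$ passes in a fixed order. \citet{ckkp} study following paths in a single pass in random order. We use stochastic transitions to fit many more pointers than states into one MDP, which keeps the problem hard when the memory far exceeds the number of states.

\section{Background}

A discounted MDP has a set $\cS$ of $S$ states, a set $\A$ of $A$ actions, rewards $r(s,a)\in[0,1]$, transition probabilities $p(s'|s,a)$ and a discount $\gamma\in[0,1)$. We call $(r(s,a),p(\cdot|s,a))$ the \emph{row} of the pair $(s,a)$. For $v\in\mathbb R^S$, the look-ahead value of the pair is
\[
L^v(s,a)\doteq r(s,a)+\gamma\sum_{s'}p(s'|s,a)v(s').
\]
We write $v_\pi$ for the value function of a deterministic policy $\pi$ and $v^*$ for the optimal value function, so $v^*(s)=\max_aL^{v^*}(s,a)$. An output is \emph{$\epsilon$-accurate} if it is a policy $\pi$ with $v_\pi\ge v^*-\epsilon\1$, or a vector $\hat v$ with $\|\hat v-v^*\|_\infty\le\epsilon$. Our lower bound covers both kinds. Throughout,
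\[
H\doteq\frac1{1-\gamma},\qquad h\doteq H\ln\frac H\epsilon .
\]
Thus $h$ is the horizon term $H_{\gamma,\epsilon}$ of \citet{tian} for the worst-case initial error $H$.

An MDP is \emph{$d$-sparse} if its rewards are in $\{0,1\}$ and each $p(\cdot|s,a)$ is uniform on $d$ states. A row of such an MDP takes $O(d\log S)$ bits. We write $\TV$ for total variation distance and $I(\cdot\,;\cdot)$ for mutual information in nats.

\section{Planning from sampled actions}

A \emph{batch} is a state together with a set of $m$ actions. Let $\B$ be the set of all batches.

\begin{definition}[Sampling planner]\label{def:planner}
Let $1\le m\le A$ and $\kappa\ge1$. An \emph{$(m,\kappa,M)$-planner} with $\tau$ iterations has a memory $w\in\{0,1\}^M$, whose initial value does not depend on the rows. For $j=0,\dots,\tau-1$, it does the following.
\begin{enumerate}
\item It draws a batch from a distribution $\mu_{j,w}$ satisfying $\mu_{j,w}(b)\le\kappa/|\B|$ for all $b\in\B$.
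\item It reads the exact rows of the $m$ pairs in the batch.
\item It replaces $w$ by a function of $j$, $w$, the batch and these rows.
\end{enumerate}
Its output is a function of the final memory. The distributions and functions are arbitrary. They and the initial memory may depend on the problem parameters and on an unlimited read-only random string that is independent of the MDP. Batches are drawn with fresh randomness.
\end{definition}

Only the memory kept between iterations is counted. DAVI with uniform sampling has $\kappa=1$. It evaluates its best-so-far action in every iteration, which a sampling planner can do by storing that action's row. Its values fit in finitely many bits after rounding. The next proposition records this, together with the alternative of storing everything.

\begin{proposition}[Upper bounds]\label{prop:upper}
Let $0<\epsilon\le H/9$ and $0<\delta\le1/2$. On $d$-sparse MDPs, each of the following planners has $\kappa=1$ and returns an $\epsilon$-optimal policy with probability at least $1-\delta$.
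\begin{enumerate}
\item DAVI with rounded values, using $O(S(d\log S+\log(AH^2/\epsilon)))$ bits and the number of iterations in \eqref{eq:davi}.
\item The planner that stores every row, using $O(dSA\log S)$ bits and $\lceil (SA/m)\ln(SA/\delta)\rceil$ iterations.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:aux}. The first part is the argument of \citet{tian} with a rounding error added.
\end{proof}

\section{Hiding a chain among the actions}

We use the following range of parameters for the rest of the paper.

\begin{assumption}[Parameters]\label{ass:par}
We have $\gamma\in[1/2,1)$, $0<\epsilon\le H/9$, $A\ge10$ and $d\ge2$. The number of states is a multiple of $d$ and satisfies
\[
S\ge(dAh)^{12(1+\lambda)},\qquad\text{where }\lambda\doteq\log_d(H^2/\epsilon).
\]
\end{assumption}

Set
\[
n\doteq \frac Sd,\qquad N\doteq nA=\frac{SA}{d},\qquad k\doteq\left\lfloor\frac{\ln(H/(3\epsilon))}{\ln(1/\gamma)}\right\rfloor .
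\]
We have $1/H\le\ln(1/\gamma)\le2/H$ and $\ln(H/(3\epsilon))\ge\frac12\ln(H/\epsilon)\ge\ln3>\ln(1/\gamma)$. It follows that $k\ge1$ and
\begin{equation}\label{eq:k}
h\ge2H\ge4,\qquad h/8\le k\le h,\qquad \gamma^kH\ge3\epsilon .
\end{equation}

\begin{definition}[Labels]
Let $\cS=\{0,\dots,d-1\}\times\mathbb Z_n$ and $\A=\{0,\dots,A-1\}$. A \emph{label} is one of the $N$ elements of $\mathbb Z_n\times\A$. Action $a$ at state $(i,u)$ has label $(u-ia,a)$. Thus the label $z=(u,a)$ is available at the $d$ states of
\[
C(z)\doteq\{(i,u+ia):0\le i<d\}.
\]
A batch \emph{contains} the labels of its $m$ pairs. These $m$ labels are distinct.
\end{definition}

Two different labels share at most one state. Indeed, if $(u,a)$ and $(u',a')$ share states with first coordinates $i\ne i'$, then $n$ divides $(i-i')(a-a')$. Since $n\ge dA$, this forces $a=a'$ and then $u=u'$.

\begin{definition}[The MDP $\mathcal M_g$]
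Fix a label $x_0$ and let $g$ be a permutation of the labels. In $\mathcal M_g$, a pair with label $x_0$ has reward $1$ and moves to a uniform state of $C(x_0)$. A pair with label $z\ne x_0$ has reward $0$ and moves to a uniform state of $C(g(z))$. The \emph{chain} of $g$ is the sequence $x_t\doteq g^{-1}(x_{t-1})$ for $t\ge1$.
\end{definition}

This MDP is $d$-sparse. From a state of $C(x_k)$, taking the labels $x_k,x_{k-1},\dots,x_1$ leads to the rewarding loop with certainty. Many other labels also have positive value, because they lead to a set that meets the chain in one state. Each such change of label succeeds with probability only $1/d$. After a few changes the value is negligible, and Assumption~\ref{ass:par} leaves enough room that the labels with non-negligible value do not interact. This gives the following lemma.

\begin{lemma}[Accurate outputs locate the chain]\label{lem:decode}
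There are a set $\G$ of permutations and a map $\Lambda$ from outputs to sets of at most $N/A$ labels such that:
\begin{enumerate}
\item a uniformly random $g$ lies in $\G$ with probability at least $0.99$;
\item if $g\in\G$, then $C(x_0),\dots,C(x_k)$ are pairwise disjoint;
\item if $g\in\G$ and the output $o$ is $\epsilon$-accurate for $\mathcal M_g$, then $x_k\in\Lambda(o)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:aux}.
\end{proof}

\section{Lower bound}

Theorem~\ref{thm:main} will show that locating $x_k$ takes $\Omega(kN/m)$ iterations. A planner that knows $x_{t-1}$ can recognize $x_t$ when it is drawn, which takes about $N/m$ iterations. The difficulty is that the planner reads the later links many times before it can recognize them, and might retain something useful about them. We show that these early reads can be deleted with almost no effect. We first set up the processes to be compared and prove three lemmas about them.

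Fix an $(m,\kappa,M)$-planner and its random string. Let $\rho\doteq N/m$, and suppose that $\tau\le k\rho/400$. Define
\begin{equation}\label{eq:eta}
T\doteq\lceil\kappa k\rceil,\qquad M'\doteq M+6\log_2S,\qquad \eta\doteq53\sqrt{\frac{m\kappa kM'}{N}} .
\end{equation}

\begin{definition}[Continuous-time run]
\emph{Proposals} arrive as a Poisson process of rate $\rho$. Each carries an independent uniform batch $b$ and an independent uniform coin $U\in[0,1]$. A planner that has completed $j<\tau$ iterations and has memory $w$ \emph{accepts} the proposal if $U\le\mu_{j,w}(b)|\B|/\kappa$, and then performs an iteration on $b$. A rejected proposal changes nothing. When $j=\tau$, all proposals are rejected.
\end{definition}

This is rejection sampling. While $j<\tau$, acceptances occur at rate $\rho/\kappa$ and the accepted batch has law $\mu_{j,w}$, so the iterations have the law in Definition~\ref{def:planner}. A given label lies in a fraction $dm/(SA)=1/\rho$ of the batches. Hence proposals containing it arrive at rate $1$.

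\begin{definition}[Frontier and hybrids]
We add two variables that the planner does not see: a \emph{frontier} $\phi$ and a \emph{counter} $c$, both initially $0$. If $\phi<k$ and an accepted proposal contains $x_{\phi+1}$, then $\phi$ increases by one and $c$ is reset to $0$. Any other accepted proposal increases $c$ by one. The \emph{configuration} is $W=(j,w,\phi,c)$. Let $\sigma_t$ be the time at which $\phi$ becomes $t$, with $\sigma_0=0$ and $\sigma_t=\infty$ if this never happens.

For $1\le t\le k$, \emph{hybrid $t$} is the run on $\mathcal M_g$ in which a proposal is discarded, before being offered to the planner, if it contains some $x_i$ with $\phi+2\le i\le t$. Hybrid $1$ is the true run.
\end{definition}

\begin{definition}[Erased runs]
Fix $t\le k$ and labels $x_1,\dots,x_{t-1}$ such that $x_0,\dots,x_{t-1}$ are distinct. For a permutation $g$ and a set $D$ of labels, let $R_t(g,D)$ be the run on $\mathcal M_g$ with these rules.
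\begin{itemize}
\item A proposal is discarded if it contains a label in $D$, or some $x_i$ with $\phi+2\le i\le t-1$.
\item The frontier stops at $t-1$. After that, every accepted proposal increases $c$.
\end{itemize}
Let $\Theta$ be an independent Poisson process of rate $1$ on $[0,T]$. The \emph{record} of the run consists of $\Theta$ and the configurations at the times in $\Theta\cup\{T\}$. We write $\Law(g,D)$ for its law. Finally, let $Y$ be the set of labels other than $x_1,\dots,x_{t-1}$, so that $|Y|\ge N-k\ge N/2$.
\end{definition}

Since labels in $D$ are never read, $\Law(g,D)$ does not depend on the values of $g$ on $D$. Also, $\tau+1$ and $k+1$ are at most $S^2$, so there are at most $2^{M'}$ configurations. The first lemma says that, for every fixed MDP, erasing a typical label is hardly noticed.

\begin{lemma}[Erasure]\label{lem:erase}
Fix $t$, $x_1,\dots,x_{t-1}$, $g$ and $D$. Let $(D_y)_{y\in Y}$ be sets of at most two labels each, such that every label is in at most two of them. Then
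\[
\frac1{|Y|}\sum_{y\in Y}\TV\big(\Law(g,D),\,\Law(g,D\cup D_y)\big)\le\eta .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:aux}.
\end{proof}

Labels on the chain need not be typical. The second lemma says that the next two links behave like typical labels as long as the first of them has not been read.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $g$ be a uniform permutation conditioned on the first $t-1$ links of its chain, where $x_0,\dots,x_{t-1}$ are distinct. Define
\[
\alpha_t(g)\doteq\TV\big(\Law(g,\{x_t\}),\,\Law(g,\{x_t,x_{t+1}\})\big).
\]
\begin{enumerate}
\item We have $\E\,\alpha_t(g)\le4\eta$.
\item Given $g$, let $\omega$ have law $\Law(g,\{x_t\})$. For every $[0,1]$-valued function $\psi$ of a label and a record,
\[
\E\,\psi(x_t,\omega)\le2\eta+\E\Big[\frac1{|Y|}\sum_{z\in Y}\psi(z,\omega)\Big].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The permutation $g$ is uniform subject to $g(x_i)=x_{i-1}$ for $1\le i<t$. Write $x=x_t=g^{-1}(x_{t-1})$. Then $x\in Y$, because $x_0,\dots,x_{t-1}$ are distinct.

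Draw $y$ uniformly from $Y$, independently of $g$. Let $g'$ be $g$ with its values at $x$ and $y$ exchanged. Then $g'$ satisfies the same constraints, and its $t$-th link is $y$. The map $(g,y)\mapsto(g',x)$ is an involution, so $(g',y,x)$ has the same law as $(g,x,y)$. In particular, $y$ is determined by $g'$, and $x$ is uniform on $Y$ and independent of $g'$.

The permutations $g$ and $g'$ agree outside $\{x,y\}$, and $\{x,y,g^{-1}(x)\}=\{x,y,g'^{-1}(x)\}$. Write $\approx$ between two random laws whose expected total variation distance is at most $\eta$. We claim that
\begin{align}
\Law(g,\{x\})&\approx\Law(g,\{x,y\})=\Law(g',\{y,x\})\approx\Law(g',\{y\}),\label{eq:ex1}\\
\Law(g',\{y\})&\approx\Law(g',\{y,x,g'^{-1}(x)\})=\Law(g,\{x,g^{-1}(x),y\})\approx\Law(g,\{x,g^{-1}(x)\}).\label{eq:ex2}
\end{align}
The equalities hold because both $x$ and $y$ are erased. Each $\approx$ is an instance of Lemma~\ref{lem:erase}. For the two that involve $g$, condition on $g$ and average over $y$. For the two that involve $g'$, condition on $g'$ and average over $x$. The sets $\{z,g'^{-1}(z)\}$, $z\in Y$, contain each label at most twice, as required.

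Since $g^{-1}(x)=x_{t+1}$, the two lines together prove (1). For (2), line \eqref{eq:ex1} lets us draw $\omega$ from $\Law(g',\{y\})$ at a cost of $2\eta$. Then $x$ is uniform on $Y$ and independent of $\omega$. The marginal law of $\omega$ is unchanged, because $(g',y)$ has the law of $(g,x)$.
\end{proof}

The third lemma relates the hybrids to the erased runs. Call an event \emph{$t$-late} if it is determined by $\sigma_{t-1}\wedge T$ and the configurations on $[\sigma_{t-1}\wedge T,\,T]$. Write $\Prob_{g,t}$ for probability in hybrid $t$ with $g$ fixed.

\begin{lemma}[Deleting early reads]\label{lem:hybrid}
Let $g\in\G$ and $1\le t\le k$, and drive all runs by the same proposals.
\begin{enumerate}
\item Before $\sigma_t$, hybrid $t$ coincides with $R_t(g,\{x_t\})$. The time $\sigma_t$ is the first arrival of a proposal containing $x_t$ at which this erased run has $\phi=t-1$ and would have accepted the proposal. For $t<k$, the same holds for hybrid $t+1$ and $R_t(g,\{x_t,x_{t+1}\})$.
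\item For every $t$-late event $E$, we have $\Prob_{g,1}(E)\le\Prob_{g,t}(E)+\sum_{i=1}^{t-1}\alpha_i(g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:decode}(2), no batch contains two of $x_1,\dots,x_k$. Before $\sigma_t$ we have $\phi\le t-1$. In hybrids $t$ and $t+1$, a proposal containing $x_t$ is discarded if $\phi\le t-2$. If $\phi=t-1$, it is either rejected, which changes nothing, or accepted, which defines $\sigma_t$. Hybrid $t+1$ also discards every proposal containing $x_{t+1}$ before $\sigma_t$. All other proposals are treated as in the erased runs. This proves (1).

For (2), fix $i<t$. The runs $R_i(g,\{x_i\})$ and $R_i(g,\{x_i,x_{i+1}\})$ are independent of the proposals containing $x_i$. We may therefore take $\Theta$ to be the arrival times of these proposals in $[0,T]$. Given the record, their batches and coins are independent draws from a fixed distribution.

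By (1), the time $\sigma_i\wedge T$ and the configuration at that time are obtained from the record, batches and coins by the same function in hybrids $i$ and $i+1$. Their laws in the two hybrids are thus within $\alpha_i(g)$ in total variation. After $\sigma_i$, neither hybrid discards anything. By the strong Markov property, the same bound holds for the joint law of $\sigma_i\wedge T$ and the configurations on $[\sigma_i\wedge T,\,T]$. These determine $E$, because $\sigma_i\le\sigma_{t-1}$. Summing over $i$ proves (2).
\end{proof}

\begin{theorem}[Lower bound for sampling planners]\label{thm:main}
Let Assumption~\ref{ass:par} hold. Consider an $(m,\kappa,M)$-planner with $\tau$ iterations such that
\begin{equation}\label{eq:resource}
m\kappa\,(M+\log_2S)\le10^{-10}\,\frac{SA}{d\,h^3}
\end{equation}
and
\begin{equation}\label{eq:time}
\tau\le\frac{h\,SA}{3200\,d\,m}.
\end{equation}
For a uniformly random $g$, its output on $\mathcal M_g$ is $\epsilon$-accurate with probability less than $1/3$. In particular, there is a $d$-sparse MDP on which it succeeds with probability less than $1/3$.
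\end{theorem}
\begin{proof}
It suffices to prove the bound for each value of the planner's random string. By \eqref{eq:k} and \eqref{eq:time}, $\tau\le k\rho/400$, so the lemmas above apply. By \eqref{eq:k}, \eqref{eq:eta} and \eqref{eq:resource},
\[
4k\eta\le212\sqrt{6\cdot10^{-10}}<0.01,\qquad\rho\ge100\kappa .
\]
Let $\ell\doteq\lfloor\rho/100\rfloor$. Then $\ell\ge\rho/200$ and $\tau\le k\ell/2$. Let $o_T$ be the output computed from the memory at time $T$, and define
\[
F_t\doteq\{\sigma_t\le T\text{ and }c<\ell\text{ just before }\sigma_t\},\qquad
E\doteq\{\sigma_k>T\text{ and }x_k\in\Lambda(o_T)\}.
\]
The event $F_t$ says that link $t$ is found quickly, and it is $t$-late. The event $E$ says that the planner locates $x_k$ before the frontier gets there, and it is $k$-late.

Below, $\Prob$ refers to the true run with uniform $g$. To average over $g\in\G$, we bound the relevant probability by a nonnegative quantity defined from the erased runs. We then enlarge $\G$ to the event that $x_0,\dots,x_{t-1}$ are distinct, condition on these labels, and apply Lemma~\ref{lem:exchange}.

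\emph{A link is rarely found quickly.} Call a configuration \emph{active} if $\phi=t-1$, $c<\ell$ and $j<\tau$. Let $a(W,z)$ be the probability that a planner in configuration $W$ accepts a proposal conditioned to contain $z$. Such proposals arrive at rate $1$, and every batch contains $m$ labels. So for active $W$,
\begin{equation}\label{eq:rate}
\sum_za(W,z)=m\rho/\kappa=N/\kappa .
\end{equation}
For a record $\omega$ with configurations $W_\theta$, put
\[
\psi(z,\omega)\doteq\min\Big\{1,\ \sum_{\theta\in\Theta}\1\{W_\theta\text{ is active}\}\,a(W_\theta,z)\Big\}.
\]
Take $\Theta$ to be the arrival times of proposals containing $x_t$. For $g\in\G$, Lemma~\ref{lem:hybrid}(1) and a union bound show that $\Prob_{g,t}(F_t)$ is at most the expectation of $\psi(x_t,\omega)$ under $\Law(g,\{x_t\})$.

While $R_t(g,\{x_t\})$ is active, it discards only proposals containing $x_t$. It therefore accepts proposals at rate at least $\rho/\kappa-1\ge\rho/(2\kappa)$. It accepts at most $\ell$ proposals while active, so its expected active time is at most $2\kappa\ell/\rho$. Since $\Theta$ has rate $1$ and is independent of the run, the same bound holds for the expected number of active times in $\Theta$. With \eqref{eq:rate} and $|Y|\ge N/2$, this gives
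\[
\E\Big[\frac1{|Y|}\sum_{z\in Y}\psi(z,\omega)\Big]\le\frac2\kappa\cdot\frac{2\kappa\ell}{\rho}\le0.04 .
\]
Lemma~\ref{lem:hybrid}(2) and both parts of Lemma~\ref{lem:exchange} now yield
\[
\Prob(F_t,\ g\in\G)\le0.04+2\eta+4(t-1)\eta\le0.05 .
\]

\emph{The frontier rarely reaches $k$.} Suppose that $\sigma_k\le T$. Every $t$ for which $F_t$ fails accounts for more than $\ell$ iterations, and there are at most $k\ell/2$ iterations. So at least $k/2$ of the events $F_t$ occur. Markov's inequality gives
\[
\Prob(\sigma_k\le T,\ g\in\G)\le0.1 .
\]

\emph{The planner rarely locates $x_k$ otherwise.} Take $t=k$ and $\psi(z,\omega)=\1\{z\in\Lambda(o_T)\}$. Its average over $z\in Y$ is at most $2/A\le0.2$. For $g\in\G$, hybrid $k$ agrees with $R_k(g,\{x_k\})$ at time $T$ on the event $\sigma_k>T$. The same lemmas give
\[
\Prob(E,\ g\in\G)\le0.2+2\eta+4(k-1)\eta\le0.21 .
\]

Finally, the true run completes its $\tau$ iterations in expected time $\tau\kappa/\rho\le T/400$. It is therefore unfinished at time $T$ with probability at most $0.0025$. If it has finished, $g\in\G$ and the output is $\epsilon$-accurate, then $x_k\in\Lambda(o_T)$ by Lemma~\ref{lem:decode}(3). In that case either $\sigma_k\le T$ or $E$ occurs. Adding the probability that $g\notin\G$, the success probability is at most
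\[
0.01+0.0025+0.1+0.21<1/3.\qedhere
\]
\end{proof}

\noindent\textbf{Remark 1:} The adaptivity $\kappa$ does not appear in \eqref{eq:time}. A planner can make chosen pairs $\kappa$ times more likely, but by Lemma~\ref{lem:exchange}(2) it does not know which pairs to choose. For $m=1$, condition \eqref{eq:resource} says only that no pair is ever drawn with conditional probability above $10^{-10}/(dh^3(M+\log_2S))$. For example, with $d=2$ and $O(S\log S)$ bits, the planner may sample each time from any set of $\Theta(h^3S\log S)$ pairs that it selects, for a large enough constant.

\medskip
\noindent\textbf{Remark 2:} The theorem concerns sampled access. It does not cover planners that name the next state or pair exactly, such as fixed-order sweeps or prioritized sweeping. It also does not cover full-action back-ups ($m=A$) with $M\ge S$.

\begin{corollary}[Near-optimality of DAVI]\label{cor:opt}
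There is a universal constant $C$ such that the following holds. Let Assumption~\ref{ass:par} hold with $d=2$, and let $m,\kappa,M$ satisfy \eqref{eq:resource} and $M\ge CS\log_2S$. Let $\tau^*$ be the least number of iterations with which an $(m,\kappa,M)$-planner can return an $\epsilon$-optimal policy with probability $2/3$ on every $2$-sparse MDP with these parameters. Then
\[
\frac{1}{6400}\,h\,\frac{SA}{m}\ \le\ \tau^*\ \le\ C\,h\,\frac{SA}{m}\,\ln S,
\]
and DAVI with uniform sampling and rounded values attains the upper bound.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:main}. By Assumption~\ref{ass:par}, each of $A$, $h$ and $H^2/\epsilon$ is at most $S$. So Proposition~\ref{prop:upper}(1) with $\delta=1/3$ gives the upper bound using $O(S\log S)$ bits.
\end{proof}

For example, take $\epsilon=H/9$, $m=1$, $A=\lceil H^4\rceil$ and the smallest allowed $S$. Then $\log S=\Theta(\log^2H)$, and for large $H$ the corollary applies with $\kappa=1$ and $M=\lceil CS\log_2S\rceil$. Planners with this memory need $\Omega(H)$ reads per pair on average, while $O(\log^2H)$ suffice for a planner that stores the model. Table~\ref{tab:compare} summarizes the comparison. For $m=\kappa=1$, it locates the memory at which the horizon factor disappears to within a factor $O(h^3\log S)$.

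\begin{table}[h]
\centering
\caption{Rows read on $2$-sparse MDPs under Assumption~\ref{ass:par}, for success probability $2/3$}\label{tab:compare}
\begin{tabular}{llll}
\toprule
Planner & Memory (bits) & Rows read & Reference\\
\midrule
Store the model & $O(SA\log S)$ & $O(SA\log S)$ & Proposition~\ref{prop:upper}\\
DAVI & $O(S\log S)$ & $O(hSA\log S)$ & \citet{tian}\\
Any sampling planner & any $M$ satisfying \eqref{eq:resource} & $\Omega(hSA)$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

Allowing more successors reduces the number of states needed to a polynomial.

\begin{corollary}[Polynomially many states]
Let $\zeta\in(0,1)$, $H\ge3$, $\epsilon\in[1/H,H/9]$, $A\ge10$ and $d=\lceil H^\zeta\rceil$. Let $S\ge(AH^4)^{48/\zeta}$ be a multiple of $d$. Suppose that an $(m,\kappa,M)$-planner satisfies \eqref{eq:resource} and is $\epsilon$-accurate with probability at least $1/3$ on every $d$-sparse MDP with these parameters. Then it reads at least $H^{1-\zeta}SA/3200$ rows.
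\end{corollary}
\begin{proof}
Here $\lambda\le3/\zeta$, $h\le2H\ln H\le H^2$ and $2\le d\le2H^\zeta\le H^2$. So Assumption~\ref{ass:par} holds. Theorem~\ref{thm:main} gives $m\tau>hSA/(3200d)$, and $h/d\ge H^{1-\zeta}$ by \eqref{eq:k}.
\end{proof}

\section{Conclusion}

The horizon factor in the guarantee for DAVI is the price of sampling a model that the planner cannot store. Within the range \eqref{eq:resource}, no update rule, choice of remembered information or adaptive sampling scheme removes it, even with exact reads and two successors per action. A single best-so-far action per state, with uniform sampling, is within a logarithmic factor of the best possible in the worst case. A larger gain requires either structure in the MDP or resources beyond that range.

Three questions remain open. We do not know the best power of $h$ in \eqref{eq:resource}. Our instances have many more states than actions and rely on stochastic transitions, so they leave open the cases $A\ge S$ and $d=1$. Finally, we do not know whether the bound persists when the planner names each state exactly and only the actions are sampled.

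\appendix
\section*{Supplementary material}
\section{Auxiliary proofs}\label{app:aux}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
(1) Start from $v=0$ and any policy $\pi$. Given a batch at state $s$, let $\pi(s)$ maximize $L^v(s,\cdot)$ over the batch and the stored action of $s$, if there is one. Store this action and its row. Set $v(s)$ to its look-ahead value rounded down to a multiple of $\Delta\doteq\epsilon/(2H)$.

The inequality $v(s)\le L^v(s,\pi(s))$ holds initially at every state. If it holds before an update, then the update does not decrease $v(s)$: either $v(s)=0$, or the stored action is among the candidates and $v(s)$ is a multiple of $\Delta$. Since $L^v$ is monotone in $v$, the inequality then holds at every state after the update. Hence $v$ is nondecreasing and $v\le v_\pi\le v^*$ throughout.

Run $l=\lceil H\ln(2H/\epsilon)\rceil=O(h)$ epochs of $\lceil(SA/m)\ln(Sl/\delta)\rceil$ iterations each, and fix an optimal policy $\pi^*$. By a union bound, with probability at least $1-\delta$ every pair $(s,\pi^*(s))$ is drawn in every epoch. On this event, an epoch that starts with error $\|v^*-v\|_\infty=e$ ends with error at most $\gamma e+\Delta$. The final error is at most $\gamma^lH+\Delta H\le\epsilon$, so $v_\pi\ge v^*-\epsilon\1$. Each state stores an action, a row and one of at most $1+2H^2/\epsilon$ values.

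(2) A given pair is missed with probability at most $\delta/(SA)$. If no pair is missed, the planner knows the MDP and returns an optimal policy.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Call two different labels \emph{neighbors} if they share a state. Each label $z$ has exactly $d(A-1)$ neighbors. Let $\mathcal N[z]$ consist of $z$ and its neighbors, so $|\mathcal N[z]|\le dA$. Put $\nu\doteq\epsilon/(2H^2)$.

\emph{A weighted tree.} The root has weight $1$. A node of weight $\beta$ has one \emph{main} child of weight $\gamma\beta$ and $d(A-1)$ \emph{side} children of weight $\gamma\beta/d$. We keep only the nodes of weight at least $\nu$. Let $B$ be their number.

The path to a kept node has at most $J\doteq\log_d(1/\nu)\le1+\lambda$ side steps. Its length is at most
\[
K\doteq H\ln(1/\nu)=h+H\ln(2H)\le h+h^2/4\le h^2/2,
\]
where we used \eqref{eq:k}. Each depth has at most $\sum_{j\le J}(KdA)^j\le(1+KdA)^J$ nodes. Therefore
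\[
B\le(1+KdA)^{J+1}\le(dAh)^{4+2\lambda}.
\]
Assumption~\ref{ass:par} gives $S\ge B^2(dAh)^4$, and so
\begin{equation}\label{eq:room}
N\ge256\,B^2(dA)^2,\qquad n\ge BA .
\end{equation}

Give the root the label $x_0$. If a node has label $z$, give its main child the label $g^{-1}(z)$. Give its side children the labels $g^{-1}(y)$, where $y$ runs over the neighbors of $z$ in a fixed order. Let $\G$ be the set of $g$ for which the sets $\mathcal N[z]$ of different kept nodes are pairwise disjoint.

\emph{Proof of (1).} Reveal the labels of the kept nodes in breadth-first order, stopping if disjointness fails. Until it fails, each step evaluates $g^{-1}$ at a new argument. The new label is thus uniform on a set of at least $N-B$ labels. At most $B(dA)^2$ labels would violate disjointness. By \eqref{eq:room},
\[
\Prob(g\notin\G)\le\frac{B^2(dA)^2}{N-B}\le0.01 .
\]

\emph{Proof of (2).} Since $\gamma^k\ge3\epsilon/H\ge\nu$, the labels $x_0,\dots,x_k$ belong to different kept nodes. For $g\in\G$, no two of them are equal or neighbors.

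\emph{Proof of (3).} Let $g\in\G$. Call the labels of kept nodes \emph{marked}. Let $u(z)$ be the weight of the node with label $z$, and let $u(z)=0$ for unmarked $z$. Let $Q(z)$ be the common value of $L^{v^*}(s,a)$ over the pairs with label $z$. Then $Q$ is the fixed point of the monotone $\gamma$-contraction
\[
(\Phi Q)(z)=\1\{z=x_0\}+\frac\gamma d\sum_{s\in C(\bar g(z))}\ \max_{z':\,s\in C(z')}Q(z'),
\]
where $\bar g(x_0)=x_0$ and $\bar g(z)=g(z)$ otherwise. We show that $\bar Q\doteq Hu+\epsilon/2$ satisfies $\Phi\bar Q\le\bar Q$. Iterating $\Phi$ then gives $Q\le\bar Q$.

At $x_0$, we have $(\Phi\bar Q)(x_0)\le1+\gamma(H+\epsilon/2)\le\bar Q(x_0)$. For $z\ne x_0$, let $y=g(z)$ and
\[
\bar u\doteq\frac1d\sum_{s\in C(y)}\ \max_{z':\,s\in C(z')}u(z').
\]
By the definition of $\G$, at most one marked label $z_0$ has $y\in\mathcal N[z_0]$. If there is none, then $\bar u=0$. If $y=z_0$, then $\bar u=u(z_0)$. If $y$ is a neighbor of $z_0$, then they share exactly one state and $\bar u=u(z_0)/d$.

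In the last two cases, $\gamma\bar u$ is the weight of the child of $z_0$ with label $g^{-1}(y)=z$. Either this child is kept and $\gamma\bar u=u(z)$, or $\gamma\bar u<\nu$. In all cases $\gamma\bar u\le u(z)+\nu$. Since $H\nu=(1-\gamma)\epsilon/2$,
\[
(\Phi\bar Q)(z)=\gamma H\bar u+\gamma\epsilon/2\le Hu(z)+H\nu+\gamma\epsilon/2=\bar Q(z).
\]
Thus every unmarked label has $Q(z)\le\epsilon/2$.

In the other direction, $Q(x_0)\ge1+\gamma Q(x_0)$ and $Q(x_t)\ge\gamma Q(x_{t-1})$ for $1\le t\le k$. Hence $Q(x_k)\ge\gamma^kH\ge3\epsilon$. Let $\cS_0=\{0\}\times\mathbb Z_n$, and let $s^*$ be the state of $C(x_k)$ in $\cS_0$. Then $v^*(s^*)\ge3\epsilon$.

For a policy $\pi$, let $\Lambda(\pi)$ be the set of labels that it chooses on $\cS_0$. This set has size $n=N/A$. Every label at $s^*$ other than $x_k$ is a neighbor of $x_k$, so it is unmarked. Choosing such a label gives $v_\pi(s^*)\le\epsilon/2$. An $\epsilon$-optimal policy must therefore choose $x_k$ at $s^*$.

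For a vector $\hat v$, let $\Lambda(\hat v)$ be the set of all labels at the states $s\in\cS_0$ with $\hat v(s)\ge2\epsilon$, or the empty set if there are more than $n$ such labels. If $\hat v$ is $\epsilon$-accurate, then $s^*$ is one of these states. Each of them has $v^*(s)\ge\epsilon$, so it carries a marked label. Each label has only one state in $\cS_0$, so there are at most $B$ such states. They have at most $BA\le n$ labels by \eqref{eq:room}. Hence $x_k\in\Lambda(\hat v)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:erase}]
Condition on $\Theta$. The points of $\Theta\cup\{0,1,\dots,T\}$ divide $[0,T]$ into at most $T+|\Theta|$ intervals of length at most $1$. Let $W_0,W_1,\dots$ be the configurations at these points. They form a Markov chain and determine the record. Let $P$ be its law in $R_t(g,D)$, and let $P_y$ be its law in $R_t(g,D\cup D_y)$. Probabilities, expectations and mutual informations below refer to $R_t(g,D)$.

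\emph{The likelihood ratio.} Let $E_{i,y}$ be the event that no proposal in interval $i$ contains a label of $D_y$. It is independent of $W_{i-1}$ and has probability at least $e^{-2}$. Proposals with different batches form independent Poisson processes. Discarding the proposals that meet $D_y$ therefore gives the same transition kernel as conditioning on $E_{i,y}$. By Bayes' rule,
\[
\frac{dP_y}{dP}=\prod_i(1+\xi_{i,y}),\qquad
\xi_{i,y}\doteq\frac{\Prob(E_{i,y}\mid W_{i-1},W_i)}{\Prob(E_{i,y})}-1 .
\]
For fixed $y$, the $\xi_{i,y}$ are martingale differences under $P$. Put $\beta_y\doteq\sum_i\E\,\xi_{i,y}^2$.

For any real numbers $\xi_i\ge-1$,
\[
\Big(1-\prod_i(1+\xi_i)\Big)^+\le\Big|\sum_i\xi_i\Big|+4\sum_i\xi_i^2 .
\]
If some $\xi_i<-1/2$, the right side exceeds $1$. Otherwise the inequality follows from $\ln(1+\xi)\ge\xi-\xi^2$ and $1-e^{x}\le-x$. Taking expectations and using the orthogonality of martingale differences gives
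\begin{equation}\label{eq:tv}
\TV(P,P_y)\le\min\{1,\sqrt{\beta_y}+4\beta_y\}\le3\sqrt{\beta_y}.
\end{equation}

\emph{The information in one interval.} This step is the standard proof of Shearer's inequality. Fix $i$ and condition on $W_{i-1}$. Let $X_b$ list the arrival times and coins of the proposals with batch $b$ in interval $i$. The $X_b$ are independent. Let $\B_y$ be the set of batches that contain a label of $D_y$. The event $E_{i,y}$ is determined by $(X_b)_{b\in\B_y}$, and each batch lies in at most $2m$ of the sets $\B_y$. For any fixed order on $\B$,
\begin{align*}
I(W_i;\1_{E_{i,y}})
&\le\sum_{b\in\B_y}I\big(W_i;X_b\mid (X_{b'})_{b'<b,\ b'\in\B_y}\big)\\
&\le\sum_{b\in\B_y}I\big(W_i;X_b\mid (X_{b'})_{b'<b}\big).
\end{align*}
The second inequality holds because $I(W_i;X_b\mid Z)=I(W_i,Z;X_b)$ when $Z$ is independent of $X_b$, and the latter can only grow when $Z$ is enlarged.

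Sum over $y$ and apply the chain rule. Since $W_i$ takes at most $2^{M'}$ values, averaging over $W_{i-1}$ gives
\[
\sum_{y\in Y}I(W_i;\1_{E_{i,y}}\mid W_{i-1})\le2mM'\ln2 .
\]
Pinsker's inequality and $\Prob(E_{i,y})\ge e^{-2}$ give $\E\,\xi_{i,y}^2\le\frac{e^4}{2}I(W_i;\1_{E_{i,y}}\mid W_{i-1})$. Hence
\[
\sum_{y\in Y}\E\,\xi_{i,y}^2\le e^4(\ln2)\,mM'\le38\,mM' .
\]

\emph{Averaging.} The expected number of intervals is at most $2T\le4\kappa k$, and $|Y|\ge N/2$. So the average of $\beta_y$ over $y$ and $\Theta$ is at most $304\,m\kappa kM'/N$. By \eqref{eq:tv} and Jensen's inequality, the average total variation distance is at most $3\sqrt{304\,m\kappa kM'/N}\le\eta$.
\end{proof}

\end{document}
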